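\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Feedback controls from polynomial approximations of the Hamilton--Jacobi--Bellman inequality in periodic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaitsgory and Manic showed that maximin problems approximating the HJB inequality generate near optimal controls in periodic optimization. They assumed that these controls are uniformly Lipschitz and that their trajectories stay near the optimal one. We replace these hypotheses with conditions on the problem itself. Near a regular optimal orbit, every polynomial of degree $d$ that satisfies the HJB inequality with error $\eps$ generates a feedback following the optimal pair to within $O(\sqrt\eps)$, provided that $d^2\eps$ is small. An example shows that this threshold is sharp. Under a quadratic growth condition the maximin solutions lie below the threshold, and the errors are exponentially small in the analytic case. In the smooth case, a small perturbation of the maximin problem gives a feedback with an attracting near optimal limit cycle.
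\end{abstract}

\section{Introduction and Preliminaries}

We study the control system
\begin{equation}\label{sys}
y'(t)=f(u(t),y(t)),\qquad u(t)\in U,\quad y(t)\in Y,
\end{equation}
with a running cost $g(u,y)$. The sets $U\subset\R^n$ and $Y\subset\R^m$ are compact, and $f,g$ are of class $C^2$. A measurable control and a trajectory satisfying (\ref{sys}) form an \emph{admissible pair}. The periodic optimization problem is to find
\[
G_{per}=\inf\frac1T\int_0^Tg(u(t),y(t))\,dt
\]
over all $T>0$ and all admissible pairs with $y(0)=y(T)$.

Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ such that $\int\nabla\phi\cdot f\,d\gamma=0$ for all $\phi\in C^1(\R^m)$. It contains the occupational measure of every periodic admissible pair, so that $G^*:=\min_{\gamma\in W}\int g\,d\gamma\le G_{per}$. The dual of this linear program involves the Hamiltonian
\[
H(p,y)=\min_{u\in U}\{p\cdot f(u,y)+g(u,y)\},
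\]
which is concave and Lipschitz in $p$. We call $\psi\in C^1(\R^m)$ an \emph{$\eps$-solution} of the Hamilton--Jacobi--Bellman (HJB) inequality if
\begin{equation}\label{hjb}
H(\nabla\psi(y),y)\ge G^*-\eps\qquad\forall y\in Y,
\end{equation}
and a \emph{solution} if this holds with $\eps=0$.

Let $D_d$ be the space of polynomials of total degree at most $d$. The approximating maximin problem and its error are
\begin{equation}\label{maximin}
\mu_d=\sup_{\psi\in D_d}\min_{y\in Y}H(\nabla\psi(y),y),\qquad \eps_d=G^*-\mu_d .
\end{equation}
Define $W_d$ in the same way as $W$, but with $\phi\in D_d$. It is known (see \cite{FGL} and \cite[Sections 3 and 5]{GM}) that, if $W\neq\emptyset$, then for any continuous cost
\begin{equation}\label{known}
\mu_d=\min_{\gamma\in W_d}\int g\,d\gamma,\qquad \eps_d\downarrow0 .
\end{equation}
Each $\psi$ generates a feedback and a closed loop system,
\begin{equation}\label{loop}
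u_\psi(y)\in\operatorname*{Argmin}_{u\in U}\{\nabla\psi(y)\cdot f(u,y)+g(u,y)\},\qquad y'=f(u_\psi(y),y).
\end{equation}

The main result of Gaitsgory and Manic \cite[Proposition 4.1]{GM} concerns the feedbacks generated by the maximin solutions. It says that the closed loop pairs started on an optimal periodic trajectory $y^*$ converge to the optimal pair over one period. Besides hypotheses on the problem, which include controllability and uniqueness of the optimal measure, it uses a hypothesis on the approximations themselves (Assumption III of \cite{GM}). The feedbacks must be Lipschitz on balls around $y^*(t)$, with balls and constant independent of the order of approximation. The closed loop trajectories must be admissible and lie in these balls outside a set of times of vanishing measure. A periodic pair is then obtained by a further assumption, or from a contraction property of the system. No rate of convergence is given.

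We make no assumption of this kind on the approximations. For an optimal orbit that is regular in the sense of Assumption A below, we prove the following.
\begin{enumerate}
\item \emph{Every} $\eps$-solution in $D_d$ with $d^2\eps$ small generates a feedback that follows the optimal pair to within $O(\sqrt\eps)$, uniformly in time. It also yields a periodic pair of cost $G^*+O(\eps)$. Neither uniqueness nor contraction is needed (Theorem \ref{track}).
\item The smallness of $d^2\eps$ cannot be weakened to boundedness, even for exact solutions of (\ref{maximin}) (Proposition \ref{sharp}). It can be dropped if $\nabla\psi$ is replaced by a regularized slope (Proposition \ref{slope}).
\item Under a quadratic growth condition, $d^2\eps_d\to0$, so the first result applies to all maximin solutions of large degree. The error $\eps_d$ decays faster than any power of $d$ in the smooth case, and exponentially in the analytic case (Theorem \ref{rates}).
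\item In the smooth case, every solution of a slightly perturbed maximin problem gives a closed loop with a near optimal limit cycle. This cycle attracts a neighbourhood of the optimal orbit that does not depend on $d$ (Theorem \ref{cycle}).
\end{enumerate}
Our hypotheses are not implied by those of \cite{GM}. They allow underactuated systems and, in the first three results, saturating controls, but they exclude bang-bang optimal controls.

The scheme of \cite{GM} follows that of \cite{GRT} for discounted problems. Discrete time results of the same conditional form appear in \cite{GPS} and, recently, in \cite{AGM}. Jones and Peet \cite{JP} bound the loss of a feedback by the $W^{1,\infty}$ error in the value function, whereas their convex programs control the $L^1$ error. Oustry and Tacchi \cite{OT} show, for regular minimal time problems, that \emph{some} near optimal polynomial gives a good feedback. The rates in \cite{KHJ,STL} concern values of sum-of-squares relaxations rather than controls. The smooth solutions constructed in Section 5 are a counterpart, for control systems with constraints, of those found by Bernard \cite{Be} for Tonelli Hamiltonians with hyperbolic Aubry sets (see also \cite{CZhu,CZhou}).

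Section 2 contains estimates that hold for all $\eps$-solutions near an optimal trajectory. The main results are stated in Section 3, and the first two are proved in Section 4. In Section 5 we construct smooth solutions of the HJB inequality, and in Section 6 we use them to prove the other two. Section 7 gives the example.

Throughout, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants that may change from line to line and do not depend on $d$, $\eps$, $\psi$ or $t$. The class $C^{j,1}$ consists of functions with locally Lipschitz derivatives of order $j$. For the classical inequalities of Bernstein, Markov and Nikolskii we refer to \cite{DL}.

\section{Approximate solutions of the HJB inequality near an optimal trajectory}

\textbf{Assumption A.}

\textbf{(i)} $G_{per}=G^*$, and there is a $T$-periodic optimal pair $(u^*,y^*)$ whose orbit $\Gamma=y^*(\R)$ lies in the interior of $Y$.

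\textbf{(ii)} There is a $T$-periodic function $p^*$ with the following properties. For $(p,y)$ near $\Lambda=\{(p^*(t),y^*(t)):t\in\R\}$, the minimum defining $H(p,y)$ is attained at a single point $k(p,y)$, and $k$ is Lipschitz. Moreover,
\[
u^*=k(p^*,y^*),\qquad (p^*)'=-H_y(p^*,y^*).
\]

\textbf{(iii)} There is a compact interval $I\subset(0,T)$ such that $H$ is $C^2$ near $(p^*(t),y^*(t))$ for $t\in I$, and the system
\begin{equation}\label{lin}
z'=A(t)z-R(t)w,\qquad A=\partial_yH_p(p^*,y^*),\quad R=-H_{pp}(p^*,y^*)\ge0,
\end{equation}
with control $w$, is controllable on $I$.

\medskip
By Danskin's theorem, the condition on $k$ implies that $H$ is $C^{1,1}$ near $\Lambda$, with
\[
f(k(p,y),y)=H_p(p,y),\qquad g(k(p,y),y)=H(p,y)-p\cdot H_p(p,y).
\]

REMARK. Let $f$ be affine in $u$, let $g_{uu}>0$, and let $U$ be convex. Then (ii) is the maximum principle in normal form. Both normality and (iii) hold if, on some subinterval of $(0,T)$, the control $u^*$ stays away from the boundary of $U$ and the linearization of (\ref{sys}) is controllable. For the pendulum in \cite[Section 6]{GM}, the linearization is controllable on every interval.

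\medskip
Assumption A is in force in Sections 2--6. We vary the optimal pair through the system
\begin{equation}\label{var}
y'=H_p(p^*(t)+w(t),y),\qquad u=k(p^*(t)+w(t),y).
\end{equation}
The pair $(u,y)$ is admissible as long as $w$ and $z=y-y^*$ are small. Marking values on $\Lambda$ by a star, we obtain by substitution
\begin{equation}\label{id}
g(u,y)-g^*+(p^*\cdot z)'
=H(p^*+w,y)-H^*-H_y^*\cdot z-w\cdot H_p(p^*+w,y).
\end{equation}
Since $H\in C^{1,1}$, the right-hand side is $O(|w|^2+|z|^2)$.

\begin{lemma}\label{steer}
There is $r_1>0$ with the following property. Let $[a,b]$ be either $I$ or an interval of length $2T$, and let $|z_a|,|z_b|\le r_1$. Then (\ref{var}) has an admissible solution with $z(a)=z_a$, $z(b)=z_b$ and $|w|+|z|\le C(|z_a|+|z_b|)$ on $[a,b]$.
\end{lemma}

\begin{proof}
On $I$, choose continuous controls $w_1,\dots,w_m$ that steer (\ref{lin}) from $0$ to the vectors of a basis. For $w=\sum c_iw_i$, the endpoint of (\ref{var}) is a $C^1$ function of $(z_a,c)$ whose derivative in $c$ at the origin is invertible. The implicit function theorem gives the claim.

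An interval of length $2T$ contains a translate of $I$ by a multiple of $T$. Outside this translate put $w=0$, and integrate forward from $a$ and backward from $b$. Then join the two pieces as above.
\end{proof}

The next lemma is a version, with an error term, of the estimate behind Mather's graph theorem \cite{Ma}.

\begin{lemma}\label{squeeze}
There is $C_0$ such that every $\eps$-solution $\psi$, with any $\eps\ge0$, satisfies
\begin{equation}\label{sq1}
|\psi(y^*(t)+z)-\psi(y^*(t))-p^*(t)\cdot z|\le C_0(|z|^2+\eps)
\end{equation}
for all $t$ and $|z|\le r_1$. Also, for all $s,t$,
\begin{equation}\label{sq2}
\Big|\psi(y^*(t))-\psi(y^*(s))+\int_s^t(g^*-G^*)\Big|\le T\eps .
\end{equation}
\end{lemma}

\begin{proof}
Along any admissible pair, (\ref{hjb}) gives $\frac d{dt}\psi(y)+g-G^*\ge-\eps$. Integrate this over $[t,t+2T]$ along the pair of Lemma \ref{steer}, and use (\ref{id}):
\[
\psi(y^*(t)+z_a)-\psi(y^*(t)+z_b)\le p^*(t)\cdot(z_a-z_b)+C(|z_a|^2+|z_b|^2)+2T\eps .
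\]
The choices $(z_a,z_b)=(z,0)$ and $(0,z)$ give (\ref{sq1}). The function $\psi(y^*(t))+\int_0^t(g^*-G^*)$ is $T$-periodic and has derivative at least $-\eps$. This gives (\ref{sq2}).
\end{proof}

By (\ref{sq1}), the $\eps$-solutions in $D_d$ that vanish at $y^*(0)$ form a compact set. In particular, (\ref{maximin}) has solutions.

For a general $C^1$ function, (\ref{sq1}) with $\eps>0$ does not control the gradient. For a polynomial it does, on balls of radius of order $1/d$.

\begin{lemma}\label{bern}
Let $r=r_1/2$, and let $\psi\in D_d$ be an $\eps$-solution with $\sqrt\eps\le r/d$. Then, for all $t$ and $|z|\le r/d$,
\begin{equation}\label{grad}
\|\nabla^2\psi(y^*(t)+z)\|\le C,\qquad |\nabla\psi(y^*(t)+z)-p^*(t)|\le C(|z|+\sqrt\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $q(z)$ be the polynomial inside the absolute value in (\ref{sq1}). Fix $|z|\le r/d$ and a unit vector $e$, and put
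\[
\tau(s)=q(z+re\sin s),\qquad \Phi(s)=\Big(\frac{\sin(ds/2)}{d\sin(s/2)}\Big)^2 .
\]
Both are trigonometric polynomials of degree at most $d$. For $|s|\le\pi$ we have $|\tau(s)|\le C(s^2+d^{-2})$ and $0\le\Phi(s)\le\min\{1,\pi^2/(ds)^2\}$. Hence $|\tau\Phi|\le Cd^{-2}$ everywhere.

Bernstein's inequality gives $|(\tau\Phi)''(0)|\le C$ and $|\Phi''(0)|\le d^2$. Since $\Phi(0)=1$ and $\Phi'(0)=0$,
\[
r^2|e\cdot\nabla^2q(z)e|=|\tau''(0)|\le|(\tau\Phi)''(0)|+|\tau(0)\Phi''(0)|\le C .
\]
This is the first estimate. If $\eps>0$, Taylor's formula now gives
\[
\sqrt\eps\,|\nabla q(0)\cdot e|\le|q(\sqrt\eps\,e)|+|q(0)|+C\eps\le C\eps .
\]
If $\eps=0$, then $\nabla q(0)=0$ by (\ref{sq1}). Thus $|\nabla q(0)|\le C\sqrt\eps$, and the second estimate follows from the first.
\end{proof}

\section{Near optimal controls generated by approximate solutions}

\begin{theorem}\label{track}
Let Assumption A hold. There are $c_0,C>0$ such that the following is true for every $d\ge1$, every $\eps$-solution $\psi\in D_d$ and every $y_0$ with
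\[
\delta:=\sqrt\eps+|y_0-y^*(0)|\le c_0/d .
\]

(a) The closed loop system (\ref{loop}) with $y(0)=y_0$ has a unique solution on $[0,T]$. It stays in $Y$ and satisfies
\[
|y(t)-y^*(t)|+|u_\psi(y(t))-u^*(t)|\le C\delta\qquad\forall t\in[0,T].
\]

(b) There is a $T$-periodic admissible pair $(\tilde u,\tilde y)$, uniformly within $C\delta$ of $(u^*,y^*)$, such that $\tilde y(0)=y_0$, $\tilde u(t)=u_\psi(\tilde y(t))$ for $t\in[0,T]\setminus I$, and
\[
0\le\frac1T\int_0^Tg(\tilde u,\tilde y)\,dt-G^*\le C\delta^2 .
\]
\end{theorem}

The theorem does not require $\psi$ to be optimal in (\ref{maximin}). It applies equally to the output of an algorithm stopped at a tolerance, or of a sum-of-squares relaxation.

Above the threshold, or for other bases, the gradient can be replaced by a slope measured on larger scales, in the spirit of Lasry--Lions regularization \cite{LL}. Given $K,\eps>0$, let $p_\psi(y)$ be the minimizer over $p\in\R^m$ of
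\begin{equation}\label{slopedef}
\eps|p|^2+\max_{|a|,|b|\le1/K}\big\{\psi(y+a)-\psi(y+b)-p\cdot(a-b)-K(|a|^2+|b|^2)\big\}.
\end{equation}
This function is strongly convex in $p$ and jointly continuous, so $p_\psi$ is well defined and continuous.

\begin{proposition}\label{slope}
Let Assumption A hold, and fix a sufficiently large $K$. There are $c_0,C>0$ such that, for every $\eps$-solution $\psi\in C^1$ with $\eps>0$ and $\delta\le c_0$, Theorem \ref{track} holds for the feedback $k(p_\psi(y),y)$, except that the solution in (a) need not be unique. The estimate in (a) holds for all solutions.
\end{proposition}

To apply Theorem \ref{track} to the maximin solutions, we need $d^2\eps_d$ to be small. The next assumption ensures this. Put $\rho(y)=\operatorname{dist}(y,\Gamma)$.

\medskip
\textbf{Assumption B.}

\textbf{(i)} The trajectory $y^*$ is not constant, and $T$ is its least period. The function $H$ is $C^\infty$ near each point of $\Lambda$, except possibly at finitely many \emph{junction points}. Through each junction point passes a smooth hypersurface, transversal to $\Lambda$, on each closed side of which $H$ is locally the restriction of a $C^\infty$ function.

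\textbf{(ii)} There is $c>0$ such that
\[
\int g\,d\gamma\ge G^*+c\int\rho(y)^2\,d\gamma\qquad\forall\gamma\in W .
\]

REMARK. A typical junction point is one where the control reaches or leaves a bound with nonzero speed. Condition (ii) is a quantitative form of the uniqueness of the optimal measure. If $\Gamma$ is smooth, (ii) can be enforced without changing the optimal pair, by adding to $g$ an arbitrarily small positive multiple of a smooth function comparable to $\rho^2$.

\begin{theorem}\label{rates}
Let Assumption A hold.

(a) If Assumption B holds, or if the HJB inequality has a $C^3$ solution, then $d^2\eps_d\to0$. Hence, for all large $d$, Theorem \ref{track} applies to every solution of (\ref{maximin}), with $y_0=y^*(0)$ and $\delta=\sqrt{\eps_d}$.

(b) If Assumption B holds with no junction points, then $\eps_d=O(d^{-j})$ for every $j$.

(c) If, in addition, $H$ is real analytic near $\Lambda$, then $\eps_d\le Ce^{-\alpha d}$ for some $\alpha>0$.
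\end{theorem}

Like the result of \cite{GM}, these statements concern one period and an initial point very close to $\Gamma$. For (\ref{maximin}) one cannot expect stability, since an exact solution can make $\Gamma$ repelling (see Section 7). To select a stabilizing solution we add a small term, in the spirit of vanishing viscosity. Let $M_r\psi(y)$ be the mean of $\psi$ over the ball of radius $r$ centred at $y$, and consider
\begin{equation}\label{pert}
\sup_{\psi\in D_d}\min_{y\in Y}\Big\{H(\nabla\psi(y),y)+\nu\min\{1,\,M_r\psi(y)-\psi(y)\}\Big\}.
\end{equation}
This is a semi-infinite linear program with the same unknowns as (\ref{maximin}) and two constraints for each $(u,y)$.

\begin{theorem}\label{cycle}
Let Assumptions A and B hold with no junction points. Fix a sufficiently small $r>0$ and an integer $j\ge1$, and put $\nu=d^{-2(j+2m+4)}$. Then (\ref{pert}) has solutions, and there are $C$, $d_0$ and a neighbourhood $O$ of $\Gamma$ such that the following holds for every $d\ge d_0$ and every solution $\psi$ of (\ref{pert}).

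The closed loop system (\ref{loop}) has a periodic orbit within Hausdorff distance $Cd^{-j}$ of $\Gamma$, with average cost at most $G^*+Cd^{-2j}$. Every closed loop trajectory starting in $O$ stays in $Y$ for all $t\ge0$ and converges exponentially to this orbit.
\end{theorem}

Thus a near optimal periodic pair is found by integrating the closed loop system from any point of $O$. Neither $T$ nor a point of $\Gamma$ has to be known, and no correction of the control is needed.

\section{Proofs of Theorem \ref{track} and Proposition \ref{slope}}

\begin{proof}[Proof of Theorem \ref{track}]
By Lemma \ref{bern}, if $c_1>0$ is small and $c_0\le c_1$, the following holds on each ball $|y-y^*(t)|\le c_1/d$. The ball lies in $Y$, the point $(\nabla\psi(y),y)$ lies in the domain of $k$, and $u_\psi(y)=k(\nabla\psi(y),y)$ is single-valued and Lipschitz.

While the closed loop trajectory stays in these balls, it is therefore unique, and it solves (\ref{var}) with $w=\nabla\psi(y)-p^*$. By (\ref{grad}),
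\begin{equation}\label{gron}
|w|\le C(|z|+\sqrt\eps),\qquad |z'|\le C(|z|+\sqrt\eps).
\end{equation}
Gronwall's lemma gives $|z|+|w|\le C\delta$ up to the first exit time, or up to $T$ if there is no exit. Here $C$ does not depend on $c_0$. If $Cc_0<c_1$, no exit occurs. Since $k$ is Lipschitz, (a) follows.

The same estimate holds backward in time from $y(T)=y_0$. Use the forward solution to the left of $I$ and the backward solution to the right of $I$, and join them by Lemma \ref{steer}. The result is a periodic admissible solution of (\ref{var}) with $|z|+|w|\le C\delta$. When (\ref{id}) is integrated over $[0,T]$, the boundary terms cancel. This gives the upper bound in (b). The lower bound holds because $G_{per}=G^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{slope}]
Take $K\ge\max\{2C_0,2/r_1\}$. Let $y=y^*(t)+z$, and suppose that $\lambda:=(|z|^2+\eps)^{1/2}\le1/K$. By (\ref{sq1}), for $|a|,|b|\le1/K$,
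\[
|\psi(y+a)-\psi(y+b)-p^*(t)\cdot(a-b)|\le K(|a|^2+|b|^2)+4C_0\lambda^2 .
\]
So the value of (\ref{slopedef}) at $p=p^*(t)$ is at most $C\lambda^2$. For any other $p$, take $a=0$ and take $b$ of length $\lambda$ in the direction of $p-p^*(t)$. This shows that the value at $p$ is at least $\lambda|p-p^*(t)|-C\lambda^2$. Hence $|p_\psi(y)-p^*(t)|\le C\lambda$.

Thus (\ref{gron}) holds, with $w=p_\psi(y)-p^*$, on balls of a fixed radius. Solutions exist by Peano's theorem, and the rest of the preceding proof applies.
\end{proof}

\section{Smooth solutions of the HJB inequality}

In this section Assumptions A and B hold. We first record two consequences of Lemma \ref{squeeze}, using that $\eps$-solutions exist for every $\eps>0$.

Let $|y^*(t)-y^*(s)|\le\lambda\le r_1/2$ with $\lambda>0$, and take $\eps=\lambda^2$. Subtracting the expansions (\ref{sq1}) at $t$ and at $s$, we obtain an affine function of slope $p^*(t)-p^*(s)$ that is $O(\lambda^2)$ on a ball of radius $\lambda$. Hence
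\[
|p^*(t)-p^*(s)|\le C|y^*(t)-y^*(s)| .
\]
Now $\Lambda$ is a nonconstant orbit of the Lipschitz system $y'=H_p$, $p'=-H_y$. It follows that $(y^*)'$ never vanishes and that $\Gamma$ is an embedded closed $C^{1,1}$ curve.

Next, comparing (\ref{sq1}) with (\ref{sq2}) and letting $\eps\to0$, we get
\[
p^*(s)\cdot(y^*(t)-y^*(s))+\int_s^t(g^*-G^*)=O(|t-s|^2).
\]
Therefore $H=G^*$ on $\Lambda$.

Put $Q=H_{yy}(p^*,y^*)$. The matrices $A,R,Q$ are now periodic and piecewise continuous on $\R$. The proof of the next lemma adapts the argument of Willems \cite{Wi}.

\begin{lemma}\label{ricc}
The Riccati equation
\begin{equation}\label{riccati}
S'+SA+A^\top S-SRS+Q=0
\end{equation}
has a symmetric $T$-periodic solution such that $S(y^*)'=(p^*)'$. The system $z'=(A-RS)z$ has the periodic solution $(y^*)'$, and its other $m-1$ Floquet multipliers lie in the open unit disc.
\end{lemma}

\begin{proof}
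Let $\Pi(t)$ be the orthogonal projection onto the normal space of $\Gamma$ at $y^*(t)$. For solutions of (\ref{lin}) with bounded $w$, and for $\sigma\in\{0,c\}$, put
\[
J_\sigma[a,b]=\int_a^b\Big(\tfrac12z\cdot Qz+\tfrac12w\cdot Rw-\sigma|\Pi z|^2\Big)dt .
\]

We claim that $J_c[a,b]\ge0$ if $z(a)=z(b)=0$. Extending by zero, we may assume that $b-a$ is a multiple of $T$. The solution of (\ref{var}) with control $sw$ and initial point $y^*(a)$ is $y^*+sz+o(s)$ as $s\downarrow0$. Close it up on $[b,b+2T]$ by Lemma \ref{steer}, with deviations $o(s)$. By (\ref{id}) and dominated convergence, the resulting periodic pair satisfies
\[
\int(g-G^*)\,dt=s^2J_0[a,b]+o(s^2).
\]
By Assumption B(ii), the left-hand side is at least $cs^2\int_a^b|\Pi z|^2dt+o(s^2)$. This proves the claim.

Let $V_\sigma(t,\xi)$ be the infimum of $J_\sigma[t,b]$ over all $b>t$ and all solutions with $z(t)=\xi$, $z(b)=0$. Steering $\xi$ to $0$ gives $V_\sigma\le C|\xi|^2$. Steering $0$ to $\xi$ on $[t-2T,t]$ and using the claim gives $V_\sigma\ge-C|\xi|^2$. The function $V_0(t,\cdot)$ inherits homogeneity and the parallelogram identity from $J_0$. Hence $V_0(t,\xi)=\frac12\xi\cdot S(t)\xi$, with $S$ symmetric, bounded and periodic.

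Let $\hat S$ solve (\ref{riccati}) with $\hat S(t_1)=S(t_1)$. It exists on an interval $[t_1-h,t_1]$, with $h>0$ independent of $t_1$. Along (\ref{lin}),
\begin{equation}\label{square}
(z\cdot\hat Sz)'+z\cdot Qz+w\cdot Rw=(w-\hat Sz)\cdot R(w-\hat Sz).
\end{equation}
Since $R\ge0$, the dynamic programming principle for $V_0$ gives $S=\hat S$ on this interval. Thus $S$ solves (\ref{riccati}).

In the variables $z$ and $\zeta=w-Sz$, the linearized Hamiltonian system $z'=Az-Rw$, $w'=-Qz-A^\top w$ becomes
\begin{equation}\label{tri}
z'=(A-RS)z-R\zeta,\qquad \zeta'=-(A-RS)^\top\zeta .
\end{equation}
In particular, $(\zeta\cdot z)'=-\zeta\cdot R\zeta$. For the periodic solution $(z,w)=((y^*)',(p^*)')$ this forces $R\zeta=0$, and then $\zeta'=-A^\top\zeta$. Controllability on $I$ gives $\zeta=0$. So $S(y^*)'=(p^*)'$, and $(y^*)'$ solves $z'=(A-RS)z$.

Finally, let $z$ be any solution of the last system, and let $w=Sz$. By (\ref{square}) and the inequality $V_c\le V_0$,
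\[
V_c(0,z(0))\le J_c[0,t]+V_c(t,z(t))\le V_0(0,z(0))-c\int_0^t|\Pi z|^2 .
\]
Thus all solutions of the periodic system induced on the quotient by $\R(y^*)'$ are square integrable on $[0,\infty)$. Its multipliers therefore lie in the open unit disc.
\end{proof}

We pass to the nonlinear problem by the stable manifold method (cf.\ \cite{Lu,Be}).

\begin{lemma}\label{local}
Near $\Gamma$ there is a function $v\in C^{2,1}$ with $H(\nabla v(y),y)=G^*$ and $\nabla v(y^*)=p^*$. It is $C^\infty$ near each point of $\Gamma$ that does not correspond to a junction. For some $\beta>0$, the trajectories of the field $F(y)=H_p(\nabla v(y),y)$ that start near $\Gamma$ satisfy
\begin{equation}\label{stab}
\rho(y(t))\le Ce^{-\beta t}\rho(y(0)),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Take a section transversal to the Hamiltonian flow at a point of $\Lambda$ that is not a junction. The return map is a composition of smooth transition maps between transversal hypersurfaces, so it is $C^\infty$.

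By (\ref{tri}), the monodromy matrix has exactly $m-1$ eigenvalues in the open unit disc. Its stable subspace and the direction of the flow together span the graph of $S$. The strong stable manifold theorem \cite{HPS} gives a locally invariant $C^\infty$ manifold of dimension $m-1$ in the section. It is tangent to the stable subspace of the return map, and the return map contracts it exponentially. Let $\mathcal M$ be the $m$-dimensional manifold swept out from it by the flow.

The parametrization of $\mathcal M$ by time and initial point is continuous, and it is smooth up to the boundary between consecutive junction hypersurfaces. Across such a hypersurface the tangential derivatives agree by continuity. The time derivatives agree because the vector field is continuous. Hence $\mathcal M$ is $C^{1,1}$. Its tangent spaces along $\Lambda$ are the graphs of $S(t)$, and $\Gamma$ is embedded. So, near $\Lambda$, it is the graph $p=P(y)$ of a $C^{1,1}$ map on a tube around $\Gamma$. This map is smooth near the non-junction points of $\Gamma$.

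Since $H$ is conserved, $H=G^*$ on $\mathcal M$. The symplectic form therefore vanishes on a pair of tangent vectors of $\mathcal M$ if one of them is the direction of the flow. The form is preserved by the flow, and tangent vectors contract modulo that direction. Hence it vanishes on $\mathcal M$, that is, $P\cdot dy$ is closed. Also $\oint_\Gamma P\cdot dy=\int_0^T(G^*-g^*)\,dt=0$, so $P=\nabla v$. Trajectories of $F$ lift to $\mathcal M$, which gives (\ref{stab}).
\end{proof}

Fix $r_2>0$ so small that trajectories of $F$ starting in $\{\rho\le r_2\}$ stay in $Y$, in a compact part of the domain of $v$, and within distance $r_1$ of $\Gamma$. Let $\psi$ be an $\eps$-solution normalized by $\psi(y^*(0))=v(y^*(0))$. Along these trajectories,
\begin{equation}\label{compare}
|\psi-v|\le C(\rho^2+\eps),\qquad \frac d{dt}(\psi-v)(y(t))\ge H(\nabla\psi(y(t)),y(t))-G^* .
\end{equation}
The first estimate follows from Lemma \ref{squeeze} and Taylor's formula for $v$. The second holds because $g+\nabla v\cdot f=G^*$ for the control $k(\nabla v,y)$.

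\begin{lemma}\label{global}
The HJB inequality has a solution $\psi^*\in C^{2,1}(\R^m)$ equal to $v$ near $\Gamma$. If there are no junction points, then $\psi^*\in C^\infty$, and there is also $\psi^s\in C^\infty(\R^m)$ such that, for some $c'>0$,
\begin{equation}\label{strict}
H(\nabla\psi^s(y),y)\ge G^*+c'\rho(y)^2\quad\forall y\in Y,\qquad\nabla\psi^s(y^*)=p^* .
\end{equation}
\end{lemma}

\begin{proof}
By Assumption B(ii), the linear program with cost $g-c\rho^2$ has value $G^*$. By (\ref{known}), for each $\eta>0$ there is a polynomial $\phi$ with
\begin{equation}\label{phi}
H(\nabla\phi(y),y)\ge G^*+c\rho(y)^2-\eta\qquad\forall y\in Y .
\end{equation}
Normalize it as above, and follow $F$ for a time $\tau\ge1$ from a point $y$ with $\rho(y)\le r_2$. By (\ref{stab}) and (\ref{compare}),
\[
(\phi-v)(y)\le Ce^{-2\beta\tau}\rho(y)^2+(C+\tau)\eta-c\int_0^1\rho(y(t))^2dt .
\]
Since $F$ is Lipschitz and $\Gamma$ is invariant, the integral is at least a fixed multiple of $\rho(y)^2$. Fixing a large $\tau$, we obtain $c_1,C_1>0$, independent of $\eta$, such that
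\[
c_1\rho^2-C_1\eta\le v-\phi\le C_1(\rho^2+\eta)\qquad\text{on }\{\rho\le r_2\}.
\]

Put $a=c_1r_2^2/4$. Choose a smooth function $\chi$ with $0\le\chi'\le1$, with $\chi=0$ on $(-\infty,a]$, and with $\chi'=1$ on $[2a,\infty)$. On the tube $\{\rho\le r_2\}$ define
\[
\psi^*=v-\chi(v-\phi).
\]
For small $\eta$, this equals $v$ near $\Gamma$, and it equals $\phi$ plus a constant near the boundary of the tube. Extend it outside the tube by the latter formula.

In the tube, $\nabla\psi^*=(1-\chi')\nabla v+\chi'\nabla\phi$. Wherever $\chi'\ne0$ we have $\rho^2\ge a/C_1-\eta$. For small $\eta$, (\ref{phi}) therefore gives $H(\nabla\phi,y)\ge G^*$ at these points, and also on $Y$ outside the tube. By concavity of $H$, the function $\psi^*$ is a solution.

If there are no junction points, then $v$, $\psi^*$ and $\Gamma$ are smooth. Choose a smooth function $b$ with $C^{-1}\rho^2\le b\le\rho^2$ on $Y$. The problem with cost $g-\frac c2b$ satisfies Assumptions A and B with the same $\Lambda$ and $G^*$. The construction above, applied to this problem, gives $\psi^s$.
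\end{proof}

\section{Proofs of Theorems \ref{rates} and \ref{cycle}}

We use a local form of Jackson's theorem. Let $\psi\in C^{2,1}(\R^m)$, and let the cube $(-L,L)^m$ contain the closed unit neighbourhood $Y_1$ of $Y$. Choose a Schwartz function $\omega$ whose Fourier transform is even in each variable, equals $1$ near $0$, and is supported in $\{\sum|\xi_i|\le1\}$. The convolution of $\psi(L\cos s_1,\dots,L\cos s_m)$ with $d^m\omega(d\,\cdot)$ has the form $P_d(L\cos s_1,\dots,L\cos s_m)$, where $P_d\in D_d$.

All moments of $\omega$ of positive order vanish, and the substitution is a local diffeomorphism over $Y_1$. Taylor's formula therefore shows the following.
\begin{itemize}
\item The functions $d^2|\nabla P_d-\nabla\psi|$ are uniformly bounded on $Y_1$. They tend to zero locally uniformly on the open set where $\psi$ is $C^3$.
\item If $\psi\in C^\infty$, then $\|P_d-\psi\|_{C^2(Y_1)}=O(d^{-j})$ for every $j$.
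\end{itemize}

\begin{proof}[Proof of Theorem \ref{rates}]
If $\psi$ solves the HJB inequality, then $\eps_d\le C\max_Y|\nabla P-\nabla\psi|$ for every $P\in D_d$. This proves (a) when a $C^3$ solution exists. Together with Lemma \ref{global}, it also proves (b).

To prove (a) under Assumption B, let $P_d$ approximate $\psi^*$, and let $\gamma_d\in W_d$ attain the minimum in (\ref{known}). Then
\begin{equation}\label{gap}
\eps_d=G^*-\int(g+\nabla P_d\cdot f)\,d\gamma_d\le C\int|\nabla P_d-\nabla\psi^*|\,d\gamma_d .
\end{equation}
Every weak limit $\gamma$ of the $\gamma_d$ is optimal in $W$, so by B(ii) it is concentrated on $U\times\Gamma$. The nonnegative function $g+\nabla\psi^*\cdot f-G^*$ has zero integral, so $u=k(\nabla v(y),y)$ holds $\gamma$-almost everywhere. Hence $\int\nabla\phi\cdot F\,d\gamma=0$ for all $\phi\in C^1$, and the $y$-marginal of $\gamma$ is uniform in time along $\Gamma$.

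In particular, the junctions have measure zero, and the open set where $\psi^*$ is $C^3$ has full measure. For any $\eta>0$, that set contains a relatively compact open subset with $\gamma_d$-measure above $1-\eta$ for all large $d$ along the subsequence. Now (\ref{gap}) and the first property of $P_d$ give $d^2\eps_d\to0$.

For (c) we construct a real analytic solution. The curve $\Gamma$ is analytic, and so are the values and the gradient of $\psi^s$ along it. We use two consequences of Cartan's Theorems A and B \cite{Ca}, applied to the ideal sheaf of $\Gamma$ and to its square.
\begin{itemize}
\item There are analytic functions $h_1,\dots,h_l$ on $\R^m$ whose common zero set near $[-L,L]^m$ is $\Gamma$ and whose gradients span the normal spaces of $\Gamma$.
\item There is an analytic function $\psi_0$ on $\R^m$ with the same values and gradient on $\Gamma$ as $\psi^s$.
\end{itemize}
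By Taylor's formula and a partition of unity, $\psi^s=\psi_0+\sum a_{ij}h_ih_j$ near the cube, with smooth $a_{ij}$. Replace the $a_{ij}$ by polynomials that are $\eta$-close in $C^1$. The result is an analytic function, which we write as $\psi^s+\zeta$.

We have $|\nabla\zeta|\le C\eta\rho$ on $Y$. Near $\Gamma$, the field $X=H_p(\nabla\psi^s,y)$ is Lipschitz and tangent to $\Gamma$. Hence $X\cdot\nabla h_i=O(\rho)$, and $|X\cdot\nabla\zeta|\le C\eta\rho^2$. Since $H\in C^{1,1}$ near $\Lambda$,
\[
H(\nabla\psi^s+\nabla\zeta,y)\ge H(\nabla\psi^s,y)-C\eta\rho^2
\]
near $\Gamma$. Away from $\Gamma$ the same estimate holds because $H$ is Lipschitz in $p$. By (\ref{strict}), $\psi^s+\zeta$ is a solution for small $\eta$. Its Chebyshev expansion on the cube converges exponentially in $C^1$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{cycle}]
The added term in (\ref{pert}) is at most $\nu$. So a maximizing sequence consists of $\eps$-solutions for some fixed $\eps$, and a solution exists by the compactness noted after Lemma \ref{squeeze}.

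Put $h=M_r\psi^*-\psi^*$. We take $r\le\min\{1,r_2\}$ so small that $|h|\le1/2$ on $Y$ and that, on $\{\rho\le r\}$, we have $\psi^*=v$ and $H$ is smooth near $(\nabla v(y),y)$. A bar will denote the average along $y^*$ over one period. Put $\lambda=\sqrt\nu$.

\emph{Step 1: a lower bound for the value of (\ref{pert}).} The function $\bar h-h$ has zero average on $\Gamma$. So there is $\chi\in C^\infty(\R^m)$ with $\nabla\chi\cdot F=\bar h-h$ on $\Gamma$. By (\ref{strict}) and Taylor's formula, near $\Gamma$ we have
\[
H(\nabla\psi^s+\lambda\nabla\chi,y)+\lambda h\ge G^*+\lambda\bar h+c'\rho^2-C\lambda\rho-C\lambda^2\ge G^*+\lambda\bar h-C\lambda^2 .
\]
For small $\lambda$, the final bound also holds on the rest of $Y$, where $\rho$ is bounded below.

Let $\psi_\lambda=(1-\lambda)\psi^*+\lambda(\psi^s+\lambda\chi)$. By concavity,
\[
H(\nabla\psi_\lambda,y)+\nu h\ge G^*+\nu\bar h-C\nu\lambda\qquad\text{on }Y.
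\]
Also $M_r\psi_\lambda-\psi_\lambda=h+O(\lambda)$. Approximate $\psi^*$, $\psi^s$ and $\chi$ from $D_d$ with error $O(\nu^2)$ in $C^1(Y_1)$. We find that, for large $d$, the value of (\ref{pert}) is at least
\begin{equation}\label{lower}
G^*+\nu\bar h-C\nu\lambda .
\end{equation}

\emph{Step 2: every solution is close to $v$ in $L^1$.} Let $\psi$ solve (\ref{pert}). By (\ref{lower}), it is a $C\nu$-solution of the HJB inequality. Normalize it as in (\ref{compare}), and put $E=\psi-v$. Then $|E|\le C\nu$ on $\Gamma$.

Along the optimal pair, $H(\nabla\psi,y^*)\le g^*+\frac d{dt}\psi(y^*)$, and the right-hand side has average $G^*$. So the value of (\ref{pert}) is at most $G^*+\nu\,\overline{M_r\psi-\psi}$. Comparison with (\ref{lower}) gives
\begin{equation}\label{mean}
\overline{M_rE}\ge-C\lambda .
\end{equation}

On the other hand, follow $F$ for the time $\tau=1/\lambda$ from a point $y$ with $\rho(y)\le r$. By (\ref{stab}) and (\ref{compare}),
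\[
E(y)\le E(y(\tau))+C\nu\tau\le C(e^{-2\beta\tau}+\nu+\nu\tau)\le C_2\lambda .
\]
Thus $C_2\lambda-E\ge0$ on $\{\rho\le r\}$. Each point with $\rho\le3r/4$ lies within distance $r$ of $y^*(t)$ for a set of times whose measure is bounded below. Hence (\ref{mean}) implies
\[
\int_{\{\rho\le3r/4\}}|E|\,dy\le C\lambda .
\]

\emph{Step 3: closeness in $C^2$.} Cover $\{\rho\le r/2\}$ by finitely many fixed cubes contained in $\{\rho\le3r/4\}$. On each cube, the inequalities of Nikolskii and Markov give $\|q\|_{C^2}\le Cd^{2m+4}\|q\|_{L^1}$ for $q\in D_d$. Apply this to $q=\psi-P_d$, where $P_d$ approximates $\psi^*$ with error $O(\lambda)$ in $C^2$. We obtain
\[
\|E\|_{C^2(\{\rho\le r/2\})}\le Cd^{2m+4}\lambda=Cd^{-j}.
\]

\emph{Step 4: the limit cycle.} On this tube, the closed loop field $H_p(\nabla\psi(y),y)$ is within $Cd^{-j}$ of $F$ in $C^1$. By (\ref{stab}), the return map of $F$ is, in a suitable norm, a contraction of a fixed transversal disc into its interior. For large $d$ the closed loop return map has the same property on the same disc, and its fixed point is within $Cd^{-j}$ of $\Gamma$. This gives the periodic orbit, the neighbourhood $O$ and the exponential convergence.

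Finally, for $u=u_\psi(y)$,
\[
g(u,y)+\nabla v\cdot f(u,y)=H(\nabla\psi,y)-\nabla E\cdot H_p(\nabla\psi,y)=G^*+O(|\nabla E|^2).
\]
The term $\nabla v\cdot f$ has zero average on the periodic orbit. The average cost is therefore at most $G^*+Cd^{-2j}$.
\end{proof}

\section{Example (failure of the feedback above the threshold)}

Let $m=2$, let $U$ be the closed unit disc, and let $Y=\{3/4\le|y|\le5/4\}$. With $y^\perp=(-y_2,y_1)$, put
\begin{equation}\label{ex}
f(u,y)=y^\perp+u,\qquad g(u,y)=\tfrac12|u|^2+V(y),\qquad V(y)=(|y|^2-1)^2 .
\end{equation}
For $|p|\le1$ we have $k(p,y)=-p$ and $H=p\cdot y^\perp-\frac12|p|^2+V$. Assumptions A and B hold with no junction points, with $G^*=0$, $u^*=p^*=0$ and $y^*(t)=(\cos t,\sin t)$.

For small $a>0$, the function $a|y|^2$ is an $O(a^2)$-solution whose feedback has norm $2a$ on $\Gamma$. So the order $\sqrt\eps$ in Theorem \ref{track}(a) is optimal. The function $-aV$ solves (\ref{maximin}) exactly for all $d\ge4$, and its feedback makes $\Gamma$ repelling. So Theorem \ref{cycle} is false for $\nu=0$.

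\begin{proposition}\label{sharp}
(a) In problem (\ref{ex}) there are $K_0,\sigma>0$ such that, for all large $d$, some $K_0d^{-2}$-solution $\psi\in D_d$ has the following property. Its closed loop trajectory from $y^*(0)$ is admissible on $[0,1]$ and satisfies
\[
|y(1)|\ge1+\sigma,\qquad \int_0^1g(u_\psi(y),y)\,dt\ge\sigma^2/2 .
\]

(b) There is a problem with smooth data that satisfies Assumption A, has a $C^{1,1}$ solution of the HJB inequality and has $\eps_d=O(d^{-2})$, in which the same happens for an exact solution of (\ref{maximin}) for all large $d$.
\end{proposition}

\begin{proof}
(a) We build a function with a small jump across a moving front of width $1/n$. The front pushes the trajectory away from $\Gamma$. Write $y=(1+x)(\cos\theta,\sin\theta)$ with $|\theta|\le\pi$. We fix a small $\kappa\le1/10$, then a large $K\ge25$, then a large integer $\ell$, and let $n\to\infty$.

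Put $\eps=K/n^2$, $q(x)=x^2+\eps$ and $b(x)=\kappa q/(1+nq)$. Then
\begin{equation}\label{b}
b\le\min\{\kappa q,\kappa/n\},\quad |b'|\le\min\{2\kappa|x|,\,b/\sqrt\eps\},\quad b(x+s)\le2(1+s^2/\eps)\,b(x).
\end{equation}
Define the front $X(\theta)$ by $X'=\frac34nb(X)$, $X(0)=0$. Writing $[s]=\min\{1,\max\{0,s\}\}$, put
\[
\phi=[3-|\theta|]\;b(x)\;\big[\tfrac12-n(x-X(\theta))\big]\qquad\text{for }|x|\le\tfrac12 .
\]
For small $\kappa$, this extends to a function on $\R^2$ supported in $\{|y|\le2\}$, with $|\nabla\phi|\le1/20$.

Let $Z=[3-|\theta|]\,nb(x)$ in the strip $|x-X(\theta)|<1/(2n)$, and $Z=0$ elsewhere. By (\ref{b}), $Z\le e^{1/(2\sqrt K)}nb(X)\le\frac32X'$. Almost everywhere on $\{|x|\le1/2\}$,
\[
|\phi_x+Z|\le2\kappa|x|,\qquad|\phi_\theta-ZX'|\le b,\qquad|\nabla\phi|^2\le\phi_x^2+4\phi_\theta^2 .
\]
Hence $\phi_\theta\ge\frac23Z^2-\kappa q$ and $\frac12|\nabla\phi|^2\le(\frac35+4\kappa^2)Z^2+16\kappa^2q$. Since $V\ge x^2$,
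\begin{equation}\label{front}
\phi_\theta-\tfrac12|\nabla\phi|^2+V\ge(\tfrac1{15}-4\kappa^2)Z^2-(\kappa+16\kappa^2)q+x^2\ge-\eps .
\end{equation}

Let $N=\ell n$, and let $\mathrm T_{2N+1}$ be the Chebyshev polynomial of degree $2N+1$. Let $\omega$ be the probability density on $\{|z|\le5\}$ proportional to $(\mathrm T_{2N+1}(|z|/5)/|z|)^6$. We have $|\mathrm T_{2N+1}(s)|\le\min\{1,(2N+1)|s|\}$, with a comparable lower bound for $|s|\le1/(2N+1)$. It follows that $\int|z|^2\omega\le CN^{-2}$.

On $\{|y|\le3\}$, the convolution $\phi*\omega$ coincides with a polynomial $\psi$ of degree at most $12N$. Since $\omega$ is radial, convolution commutes with $\partial_\theta=y^\perp\cdot\nabla$. Also $V*\omega-V=O(N^{-2})$ on $Y$, and the mass of $\omega$ outside $\{|z|\le1/4\}$ is $O(N^{-2})$. Jensen's inequality and (\ref{front}) therefore give
\[
H(\nabla\psi(y),y)\ge-\eps-CN^{-2}\qquad\forall y\in Y .
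\]
With $n=\lfloor d/(12\ell)\rfloor$, the polynomial $\psi$ is a $K_0d^{-2}$-solution in $D_d$.

Now let $y$ lie on the front $x=X(\theta)$, with $0\le\theta\le3/2$. Put $e=y/|y|$ and $B=nb(X(\theta))$, so that $B\ge\kappa K/(2n)$ for $n\ge K$. If $|z|\le1/(8n)$, then $y-z$ lies in the strip, and (\ref{b}) gives
\[
-\phi_x(y-z)\ge(1-K^{-1/2})e^{-1/\sqrt K}B,\qquad|\phi_\theta(y-z)|\le2B .
\]
The radial directions at $y$ and $y-z$ differ by $O(1/n)$. So $-\nabla\phi(y-z)\cdot e\ge0.95B$ for large $K$ and $n$.

If $|z|>1/(8n)$, then $|\nabla\phi(y-z)|\le CBn^2|z|^2$. For $|z|\le1/4$ this follows from $|\nabla\phi|\le Cnb$ and (\ref{b}). For larger $z$ it follows from $Bn^2\to\infty$. Integrating against $\omega$, and taking $\ell$ large, we get
\begin{equation}\label{push}
-\nabla\psi(y)\cdot e\ge(0.95-C\ell^{-2})B\ge0.9B .
\end{equation}

The closed loop system is $y'=y^\perp-\nabla\psi(y)$, with $|\nabla\psi|\le1/20$. For $t\le1$ its trajectory stays in $Y$, and $0.9\le\theta'\le1.1$. It starts on the front. Whenever it is on the front, (\ref{push}) gives
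\[
(x-X(\theta))'\ge0.9B-1.1\cdot\tfrac34B=0.075B>0 .
\]
Hence $x(1)\ge X(0.9)$. By the definition of $X$,
\[
0.9=\int_0^{X(0.9)}\frac{4\,dx}{3nb(x)}\le\frac4{3\kappa}\Big(\frac\pi{2\sqrt K}+X(0.9)\Big).
\]
So $x(1)\ge\sigma:=\kappa/2$ if $K$ is large. The bound on the cost follows from $|x'|\le|u|$ and the Cauchy--Schwarz inequality.

(b) Add the circle $\{|y|=3\}$ to $Y$. Leave the data unchanged near the annulus, and near the circle put $f=y^\perp$ and $g=L(u_1\sin\theta+2/\pi)$, where $L\pi/12>K_0$. On the circle,
\begin{equation}\label{circle}
H(\nabla\psi,y)=\partial_\theta\psi+L(2/\pi-|\sin\theta|).
\end{equation}
Let $\tau^*$ be a primitive of $L(|\sin\theta|-2/\pi)$; it is periodic. A $C^{1,1}$ function equal to $0$ near the annulus and to $\tau^*(\theta)$ near the circle satisfies $H\ge0$ on $Y$. Hence $G^*=0$, and Assumption A still holds.

Let $-\sigma_d$ be the largest minimum of (\ref{circle}) over trigonometric polynomials of degree at most $d$. Clearly $\eps_d\ge\sigma_d$. Averaging (\ref{circle}) over the $2d$ points $(i+\frac12)\pi/d$, $0\le i<2d$, gives
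\[
\sigma_d\ge L\Big(\frac1{d\sin(\pi/2d)}-\frac2\pi\Big)\ge\frac{L\pi}{12d^2}.
\]
Convolving the two inequalities $(\tau^*)'+L(2/\pi\pm\sin\theta)\ge0$ with a Jackson kernel gives $\sigma_d\le Cd^{-2}$.

Let $\tau_d$ be an optimal trigonometric polynomial with mean zero. The derivatives $\tau_d'$ have mean zero and are uniformly bounded below, so they are bounded in $L^1$. Hence the $\tau_d$ are uniformly bounded. With $\psi$ from (a), write $\tau_d-\psi=\sum_{|j|\le d}a_je^{\mathrm ij\theta}$ on the circle. The coefficients $a_j$ are uniformly bounded. Put
\[
\tilde\psi=\psi+\sum_{|j|\le d}a_j(|y|/3)^{d_j}e^{\mathrm ij\theta},
\]
where $d_j\in\{d-1,d\}$ has the parity of $j$.

Then $\tilde\psi\in D_d$, it equals $\tau_d$ on the circle, and $|\nabla\tilde\psi-\nabla\psi|=O(2^{-d})$ on the annulus. By the choice of $L$, for large $d$ we have $H(\nabla\tilde\psi,y)\ge-\sigma_d$ on all of $Y$. So $\eps_d=\sigma_d$, and $\tilde\psi$ solves (\ref{maximin}). The margin $0.075B$ in (a) is at least a fixed multiple of $1/d$, so the same argument applies to the closed loop of $\tilde\psi$.
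\end{proof}

\end{document}
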